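# THE BREGMAN BALL-PICARD METHOD: A SHORT MULTIPLIER-FREE PROOF OF FEJÉR DECREASE AND FINITE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Ball-Picard Method of El Amri and Moudafi seeks a zero of a monotone operator through implicit steps confined to Bregman balls in a convex set $C$. We give a short proof of its main theorem. For a Legendre function and a set $C$ containing a zero, each step either reaches a zero or lowers the Bregman distance to every zero in $C$ by at least the radius. A zero is therefore reached once the radii add up to the initial distance to these zeros. The proof differentiates the Bregman distance along one segment and uses no normal cone, Lagrange multiplier or compactness. We show that the restriction to zeros in $C$, unstated in the original theorem, cannot be dropped in general, and that our argument applies wherever the original one does. It also shows that every solution of the implicit step is a zero when the ball contains one, and it extends to Bregman-nonexpansive operators having a fixed point. As in the original theorem, the sequence of iterates is taken as given.

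**Keywords.** Bregman distance, Bregman resolvent, monotone inclusion, Ball-Picard method, Fejér monotonicity, finite convergence.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 65K10.

## 1. Introduction

The Ball-Proximal Point Method of Gruntkowska, Li, Rane and Richtárik [10] repeatedly minimizes a function over a ball centered at the current iterate; the recurrence appears earlier in Carmon et al. [5, Appendix A]. For a convex function with a minimizer, each step either solves the problem or lowers the squared distance to every minimizer by at least the squared radius [10, Theorem 8.1]. A version with Bregman balls is given in [10, Appendix J].

Moudafi [11] carried the construction over to nonexpansive operators. El Amri and Moudafi [8] then studied the Bregman iteration

$$x_{k+1}\in\operatorname{Fix}\Big(\Pi^h_{B^h_{t_k}(x_k)}\circ J^{A,h}_\lambda\Big),$$

where $J^{A,h}_\lambda$ is the Bregman resolvent of a maximal monotone operator $A$ and the balls are taken within a convex set $C$. Their main result, [8, Theorem 3.3], gives the decrease $D_h(p,x_{k+1})\le D_h(p,x_k)-t_k$ for zeros $p$ of $A$, as long as the ball contains no zero, and deduces finite convergence.

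The proof in [8] describes the projection by a Lagrange multiplier and shows that the constraint is active and the multiplier positive. It then divides by the multiplier and splits an inner product into two terms, which are estimated separately. Finite convergence is obtained from a zero nearest to $x_0$.

This note replaces these steps by one observation. If $z=x_{k+1}$ is not a zero, a small move from $z$ toward a zero $p\in C$ brings us closer to $J^{A,h}_\lambda(z)$. Since $z$ is already the closest point of the ball, the move must leave the ball. So $D_h(\cdot,x_k)$ has nonnegative slope in that direction, and this slope is exactly $D_h(p,x_k)-D_h(p,z)-t_k$.

We draw three consequences, for a Legendre function $h$ and any sequence satisfying the iteration. First, we obtain all three assertions of [8, Theorem 3.3] (Theorem 3.2). We state them for the zeros in $C$, of which there must be at least one. Remark 3.3 shows that they can fail without this convention, and that every case in which the proof of [8] is valid is covered. Second, if the ball contains a zero, then *every* solution of the implicit step is a zero, a point left undecided in [8, Remark 3.4]. Third, the theorem holds for Bregman-nonexpansive operators with a fixed point (Theorem 5.1), as asked in [8, Section 7].

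The closest earlier ideas concern minimization over norm balls. Carmon et al. [5, Appendix A] bound the objective gap using the segment from the center to a minimizer. Gruntkowska, Li, Qian and Richtárik [9] argue along the line through the new iterate and a minimizer. Richtárik and Li [12, Proposition 1.1(iv)] exchange objective and constraint, so that a nonterminal step becomes a projection of the center onto a sublevel set. Proposition 3.1 below is an exchange of the same kind, made along a segment and between two Bregman distances. The facts in Section 2 are classical, and no result of [8] is used.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space or a reflexive Banach space; in the latter case $\langle\cdot,\cdot\rangle$ is the duality pairing. We fix a Legendre function $h:H\to\mathbb R\cup\{+\infty\}$ and write $U=\operatorname{int}\operatorname{dom}h$. Until Section 5 we use only that the convex function $h$ is strictly convex and Gâteaux differentiable on $U$.

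**Definition 2.1** (Bregman [4]). For $u\in\operatorname{dom}h$ and $y\in U$, put

$$D_h(u,y)=h(u)-h(y)-\langle\nabla h(y),u-y\rangle .$$

Thus $D_h\ge0$, and $D_h(u,y)>0$ for distinct $u,y\in U$. For $y,z\in U$ and $p\in\operatorname{dom}h$,

$$
\begin{aligned}
\frac{d}{ds}\Big|_{s=0}D_h\big(z+s(p-z),\,y\big)&=\langle\nabla h(z)-\nabla h(y),\,p-z\rangle\\
&=D_h(p,y)-D_h(p,z)-D_h(z,y).
\end{aligned}\tag{2.1}
$$

The first equality follows by differentiating the definition. The second, which is the three-point identity of Chen and Teboulle [6], follows by expanding the three distances.

For a convex set $K\subseteq U$ and $y\in U$, the *Bregman projection* $\Pi^h_K(y)$ is the minimizer of $D_h(\cdot,y)$ over $K$, when there is one. We need only this definition.

Let $A$ be monotone and $\lambda>0$. The *Bregman resolvent* $J=J^{A,h}_\lambda$ sends $z\in U$ to the point $Jz\in U$ satisfying

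$$\nabla h(z)-\nabla h(Jz)\in\lambda A(Jz).$$

There is at most one such point, because $\nabla h+\lambda A$ is strictly monotone. In particular, $Jz=z$ if and only if $0\in A(z)$. If $p\in\operatorname{dom}h$ is a zero of $A$, then (2.1) and monotonicity give the standard inequality (see [7, 2])

$$D_h(p,z)-D_h(p,Jz)-D_h(Jz,z)=\langle\nabla h(z)-\nabla h(Jz),\,Jz-p\rangle\ge0.\tag{2.2}$$

### 2.1. Standing assumptions

- **(A0)** *The setting.* The set $C\subseteq U$ is convex, $A$ is monotone, $\lambda>0$, and $J$ is defined on $C$, as it is in [8].
- **(A1)** *The solution set.* The set $S:=A^{-1}(0)\cap C$ is nonempty.

Neither closedness of $C$ nor maximality of $A$ is required. We also omit the compactness and continuity hypothesis (H1) of [8]. It serves there to produce the iterates, a separate question that we do not revisit.

## 3. The Bregman Ball-Picard Method for Monotone Inclusions

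The *Bregman ball* with center $x\in C$ and radius $t>0$ is

$$B^h_t(x)=\{u\in C: D_h(u,x)\le t\}.$$

Given $x_0\in C$ and radii $t_k>0$, write $B_k=B^h_{t_k}(x_k)$. The method selects any

$$x_{k+1}\in\operatorname{Fix}\big(\Pi^h_{B_k}\circ J\big).\tag{3.1}$$

In other words, $z$ solves (3.1) when $z$ minimizes $D_h(\cdot,Jz)$ over $B_k$. The analysis rests on the following fact, in which no operator appears.

**Proposition 3.1** (leaving the ball). *Let $C\subseteq U$ be convex, $x,p\in C$, $w\in U$ and $t>0$. Let $z$ minimize $D_h(\cdot,w)$ over $B^h_t(x)$. If $z\ne w$ and $D_h(p,w)\le D_h(p,z)$, then*

$$D_h(z,x)=t\qquad\text{and}\qquad D_h(p,z)\le D_h(p,x)-t.$$

*Proof.* For $0\le s\le1$, the point $z_s=z+s(p-z)$ lies in $C$. By (2.1), the derivative of $D_h(z_s,w)$ at $s=0$ is

$$D_h(p,w)-D_h(p,z)-D_h(z,w)<0.$$

By minimality of $z$, the point $z_s$ is therefore outside the ball for all small $s>0$:

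$$D_h(z_s,x)>t\ge D_h(z,x).$$

Letting $s\downarrow0$ shows that $D_h(z,x)=t$ and that the derivative of $D_h(z_s,x)$ at $s=0$ is nonnegative. By (2.1), this derivative is $D_h(p,x)-D_h(p,z)-t$. □

**Theorem 3.2.** *Assume (A0) and (A1). Let $(x_k)$ satisfy (3.1), and put $d_0=\inf_{p\in S}D_h(p,x_0)<\infty$.*

*(i) If $A^{-1}(0)\cap B_k\ne\emptyset$, the solutions of (3.1) are exactly the points of $A^{-1}(0)\cap B_k$.*

*(ii) If $A^{-1}(0)\cap B_k=\emptyset$, each solution $x_{k+1}$ of (3.1) satisfies*

$$D_h(x_{k+1},x_k)=t_k,\qquad D_h(p,x_{k+1})\le D_h(p,x_k)-t_k\quad\text{for all }p\in S.\tag{3.2}$$

*The sum of the $t_k$ over all such indices $k$ is at most $d_0$.*

*(iii) If $\sum_{k=0}^{N-1}t_k\ge d_0$, then $x_N\in A^{-1}(0)$.*

*Proof.* Every solution $x_{k+1}\notin S$ of (3.1) satisfies (3.2). Indeed, for each $p\in S$, Proposition 3.1 applies to the ball $B_k$ with $z=x_{k+1}$ and $w=Jz\ne z$, since $D_h(p,w)\le D_h(p,z)$ by (2.2).

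(i) A zero $p\in B_k$ is fixed by both $J$ and $\Pi^h_{B_k}$, so it solves (3.1). A solution $x_{k+1}\notin S$ would give the contradiction

$$0<D_h(p,x_{k+1})\le D_h(p,x_k)-t_k\le0 .$$

(ii) Every solution lies in $B_k$, hence outside $S$, so (3.2) holds. Since each ball contains its center, (i) shows that once case (i) occurs, it persists and all later iterates lie in $S$. The indices of case (ii) thus form an initial segment of $\mathbb N$. If this segment contains $0,\dots,N-1$, adding the inequalities (3.2) gives

$$\sum_{k=0}^{N-1}t_k+D_h(p,x_N)\le D_h(p,x_0)\qquad\text{for all }p\in S,\tag{3.3}$$

and the bound on the sum follows.

(iii) Suppose that $x_N\notin S$. Then all earlier steps fall under case (ii), so (3.3) holds. By (2.2), $D_h(p,x_N)\ge D_h(Jx_N,x_N)>0$, and this lower bound does not depend on $p$. Taking the infimum in (3.3) yields $\sum_{k=0}^{N-1}t_k<d_0$. □

**Remark 3.3** (zeros outside $C$). The statement in [8] has $A^{-1}(0)$ in place of $S$. The two sets agree when $A^{-1}(0)\subseteq C$, for instance when $C=H$, and Theorem 3.2 then contains that statement.

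If no relation between $A$ and $C$ is imposed, the statement can fail. In $\mathbb R^2$, take

$$h=\tfrac12\|\cdot\|^2,\quad A(u,v)=(0,v),\quad\lambda=1,\quad C=\{(u,u):u\in\mathbb R\},\quad x_0=(2,2),\quad t_0=1.$$

The ball $B_0=\{(u,u):1\le u\le3\}$ contains no zero. On this ball, $\Pi^h_{B_0}\circ J$ acts as $u\mapsto\max\{1,3u/4\}$, so $x_1=(1,1)$. For the zero $p=(3,0)\notin C$ there is no decrease, since $D_h(p,x_1)=D_h(p,x_0)=5/2$. If instead $C=\{(u,u):u\ge2\}$, then $S=\emptyset$ and the sequence is constant. So (A1) cannot be omitted either.

Nothing established by the argument of [8] is lost. In case (ii), with $z=x_{k+1}$, that argument starts from

$$\nabla h(Jz)-\nabla h(z)=c\big(\nabla h(z)-\nabla h(x_k)\big),\qquad c\ge0,\qquad D_h(z,x_k)=t_k,$$

a system that omits the normal cone of $C$. Whenever this system holds, the convex function $D_h(\cdot,Jz)+cD_h(\cdot,x_k)$ has zero gradient at $z$. Hence $z$ minimizes $D_h(\cdot,Jz)$ over $\{u\in U:D_h(u,x_k)\le t_k\}$.

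Proposition 3.1, with $U$ in place of $C$, then gives (3.2) for every zero in $U$. It even does so for every zero in $\operatorname{dom}h$, because its proof needs $z_s\in U$ only for small $s$. If the system holds at each step of case (ii), the bound on the sum and assertion (iii) follow as above, with the infimum taken over all these zeros.

**Remark 3.4** (small radii). The weak convergence to a zero asserted in [8, Remark 3.5] is not part of the theorem, and it requires a condition on the radii. For $H=C=\mathbb R$, $h(u)=u^2/2$, $A=I$, $x_0=2$ and $t_k=2^{-2k-3}$, the iterates are $x_k=1+2^{-k}$, whose limit is not a zero. See [12] for the same phenomenon in ball-proximal minimization.

## 4. Minimization and the Euclidean Case

Let $f$ be proper, closed and convex. The zeros of $\partial f$ are the minimizers of $f$, and its resolvent is the Bregman proximal operator $\operatorname{prox}^h_{\lambda f}$. Theorem 3.2 therefore gives the following.

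**Corollary 4.1.** *Assume (A0) with $A=\partial f$, and suppose that $S=C\cap\arg\min f$ is nonempty. Along any sequence satisfying (3.1), either $x_{k+1}$ minimizes $f$ or (3.2) holds. The point $x_N$ minimizes $f$ as soon as $\sum_{k<N}t_k\ge\inf_{p\in S}D_h(p,x_0)$.*

As a check, let $H$ be a Hilbert space, $h=\frac12\|\cdot\|^2$ and $t_k=r_k^2/2$. Then (3.2) reads

$$\|x_{k+1}-x_k\|=r_k,\qquad\|p-x_{k+1}\|^2\le\|p-x_k\|^2-r_k^2,$$

the estimate familiar from [10, 11]. In this setting, the last step of the proof of Proposition 3.1 says that a segment leaving a ball at $z$ makes a right or obtuse angle with the radius from $z$ to the center.

## 5. Discussion: The General Nonexpansive Case

An operator $T:C\to U$ is *quasi Bregman nonexpansive* (see, for example, [3]) if

$$D_h(p,Tz)\le D_h(p,z)\qquad\text{for all }p\in\operatorname{Fix}T,\ z\in C.\tag{5.1}$$

This class includes the Bregman-nonexpansive operators of [8, Section 7], defined by $D_h(Tu,Tz)\le D_h(u,z)$ for all $u,z$. The obstacle identified there is the lack of a Cauchy–Schwarz inequality. It does not arise here, because (5.1) is precisely the inequality required by Proposition 3.1.

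**Theorem 5.1.** *Let $C\subseteq U$ be convex, and let $T:C\to U$ satisfy (5.1) with $\operatorname{Fix}T\neq\emptyset$. Let $(x_k)$ satisfy (3.1) with $T$ in place of $J$. Then assertions (i)–(iii) of Theorem 3.2 hold with $\operatorname{Fix}T$ in place of both $S$ and $A^{-1}(0)$.*

*Proof.* Put $S=\operatorname{Fix}T$. The proof of Theorem 3.2 used (2.2) twice. The first use is replaced by (5.1), which gives (i), (ii) and (3.3). The second, in (iii), served only to show that $\inf_{p\in S}D_h(p,z)>0$ for $z=x_N\notin S$.

To recover this, put $\xi=\nabla h(z)$, $g=\nabla h(Tz)-\xi$ and $\delta=D_h(z,Tz)>0$. By (2.1) and (5.1), every $p\in S$ satisfies

$$\langle g,p-z\rangle=D_h(p,z)-D_h(p,Tz)+\delta\ge\delta .$$

For a Legendre function on a reflexive space, $\nabla h$ maps $U$ bijectively onto $\operatorname{int}\operatorname{dom}h^*$, and its inverse is the Gâteaux gradient of the conjugate $h^*$ [1, Theorem 5.10]. Thus $\nabla h^*(\xi)=z$. For $s>0$, the Fenchel–Young inequality $h(p)\ge\langle\xi+sg,p\rangle-h^*(\xi+sg)$ gives

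$$
\begin{aligned}
D_h(p,z)&=h(p)+h^*(\xi)-\langle\xi,p\rangle\\
&\ge s\delta-\big[h^*(\xi+sg)-h^*(\xi)-s\langle g,z\rangle\big].
\end{aligned}
$$

The bracket is independent of $p$ and is $o(s)$ as $s\downarrow0$. A sufficiently small $s$ therefore gives the required positive lower bound. □

## 6. Conclusion

For zeros in the constraint set, the Fejér decrease and finite convergence of the Bregman Ball-Picard Method follow from monotonicity and the three-point identity, read as a directional derivative. The same argument identifies all solutions of a step whose ball contains a zero, and it applies to quasi Bregman nonexpansive operators with a fixed point. Existence, uniqueness and computation of the step when the ball contains no solution are separate matters, not treated here.
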